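# How Much Machinery Does the Margin–Connectivity Bound Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are commonly fitted to triplets $(x,y^+,y^-)$ with the Bradley–Terry (BT) loss. Pukdee, Balcan and Ravikumar (2026a) bound the error of the fitted score by an empirical Rademacher complexity divided by a connectivity degree, and deduce a margin bound on ranking accuracy. Their proof passes through a cross-entropy decomposition, the Rademacher uniform convergence theorem and the contraction inequality. We give a short proof that invokes none of these and covers both the realizable and the agnostic case. Its main step compares a maximizing score with an independent copy of that score. The only outside result it uses is the bounded differences inequality, applied once. The constants are explicit, and they include a dependence on tied responses that we show to be necessary.

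## 1. Introduction

A preference dataset is a list of triplets
$$(x,y^+,y^-),$$
each recording that $y^+$ won a comparison against $y^-$ in context $x$. The usual way to learn from such a list is to fit a score $r(x,y)$ by logistic regression on score differences (Bradley & Terry, 1952).

Pukdee et al. (2026a) analyze this procedure for an arbitrary bounded class of scores. Their main quantitative result is an estimation error bound: Theorem C.1 of their paper, whose realizable case is Theorem 6.7 and whose consequence for accuracy is Theorem 6.8. The proof has five steps, and it quotes its probabilistic core from empirical process theory. We ask:

- Which property of comparison data does the proof use?
- Can the Rademacher complexity of the margins be reached without first bounding that of the losses?
- On what do the unspecified constants depend?

**Contributions.**

1. **A resampling argument.** One short computation (Lemma 5.1) does the work of both symmetrization and contraction. We prove it from first principles.
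2. **A short proof of the full theorem.** One concentration step and one pointwise inequality then give the agnostic, realizable and accuracy bounds (Theorem 5.2 and Corollary 5.3). The entire argument is Appendix B together with the two-line Lemma 4.1.
3. **The role of ties.** Our constants are absolute apart from a factor $1/Z$, where $Z=\Pr(y^+\ne y^-)$. This factor cannot be removed (Proposition 5.4).
4. **The population results.** For completeness, we derive the other two theorems of Pukdee et al. (2026a), on representability and KL projection, in a few lines each. The main proof uses neither.

## 2. Related Work

**Bradley–Terry learning from triplets.** The framework and the theorems reproved here belong to Pukdee et al. (2026a). We also keep their outline: bound the excess risk, convert it to a margin error by curvature, and move to the test distribution by connectivity. Their later paper specializes the framework to Best-of-$N$ data (Pukdee et al., 2026b). We know of no other proof of their bound.

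**Estimation of scores.** Sharper rates are available for tabular scores (Shah et al., 2016) and linear scores (Zhu et al., 2023). Well-specified general classes can be handled by likelihood arguments based on bracketing numbers; see, for example, Tiapkin et al. (2023). These results need more structure or use a different complexity measure.

**Rademacher bounds.** The classical route symmetrizes with a ghost sample (Bartlett & Mendelson, 2002) and then strips off the loss by contraction (Ledoux & Talagrand, 1991). Its conclusion is inequality (4) below, so that inequality is not new. Our derivation draws on three known ideas. Replacing one coordinate at a time, and assigning two functions to the two values of a sign, comes from the proof of contraction by Meir & Zhang (2003); see also Maurer (2016). Expressing a population risk as the loss of a resampled hypothesis is the replace-one identity of algorithmic stability (Bousquet & Elisseeff, 2002). One-step inequalities resembling (3) underlie the random playout method of Rakhlin et al. (2012). What we add is to apply the replace-one identity to the maximizer inside the induction, which makes a separate symmetrization unnecessary.

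## 3. Setup

Write $z=(x,y,y')$ for a triplet in which $y$ wins, and $\bar z=(x,y',y)$ for its *reversal*. The triplet is a *tie* if $y=y'$. The data distribution has a mass function or density $P(z)$ with respect to a $\sigma$-finite product measure whose two response factors agree. We assume $Z:=\Pr_P(y\neq y')>0$. The definitions below follow Pukdee et al. (2026a).

**Definition 3.1 (CPRD and comparison distribution).** The conditional preference distribution (CPRD) is
$$\omega_P(z)=\frac{P(z)}{P(z)+P(\bar z)},$$
wherever the denominator is positive. It equals $1/2$ on ties. The comparison distribution $\widetilde P$ is the law of $(x,\{y,y'\})$ given $y\ne y'$.

Thus, if $h\ge0$ is invariant under reversal and vanishes on ties,
$$\mathbb E_P[h]=Z\,\mathbb E_{\widetilde P}[h].\tag{1}$$

**Definition 3.2 (Margin and BT risk).** The margin of a score $r$ is $\Delta_r(z)=r(x,y)-r(x,y')$. Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\log\sigma(t)$. For an i.i.d. sample $S=(z_1,\dots,z_n)$ from $P$, put
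$$L(r)=\mathbb E_P[\ell(\Delta_r)],\qquad \widehat L(r)=\frac1n\sum_{i=1}^n\ell(\Delta_r(z_i)).$$

Since $\ell'=\sigma-1$, the loss is 1-Lipschitz, and $\ell''\ge c_B:=\sigma(2B)\sigma(-2B)$ on $[-2B,2B]$.

**Definition 3.3 (Conditional independence and BT-consistency).** We call $P$ *conditionally independent* if $P(z)=P_X(x)\,p_+(y\mid x)\,p_-(y'\mid x)$. If also $p_+=e^{r^*}p_-$, it is *BT-consistent* with respect to $r^*$.

For a BT-consistent $P$, the factor $P_X(x)p_-(y\mid x)p_-(y'\mid x)$ cancels from $\omega_P$, leaving
$$\omega_P=\sigma(\Delta_{r^*}).\tag{2}$$

Throughout, $\mathcal H$ is a class of scores with $|r|\le B$. It need not be convex. To make suprema measurable, we adopt the usual convention that every member of $\mathcal H$ is the pointwise limit of a sequence from one countable subclass. With independent uniform signs $\xi_i$, the empirical Rademacher complexity of the margin class $\mathcal H_{\rm pair}=\{\Delta_r:r\in\mathcal H\}$ is
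$$\widehat{\mathfrak R}_S=\mathbb E_\xi\sup_{r\in\mathcal H}\frac1n\sum_{i=1}^n\xi_i\Delta_r(z_i)\ \ge 0.$$

**Definition 3.4 (Accuracy and connectivity).** Given a test distribution $Q$ on pairs $(x,y)$, let $Q_{\rm pair}$ draw $x$ from $Q$ and then $y,y'$ independently from $Q(\cdot\mid x)$. Define
$$\operatorname{Acc}_Q(r)=\Pr_{Q_{\rm pair}}\big[\operatorname{sign}\Delta_r=\operatorname{sign}\Delta_{r^*}\big],\qquad
\lambda_{\rm conn}=\inf_{f,g\in\mathcal H}\frac{\mathbb E_{\widetilde P}[(\Delta_f-\Delta_g)^2]}{\mathbb E_{Q}[\operatorname{Var}_Q(f-g\mid x)]}.$$
The infimum runs over pairs with a nonzero denominator. We assume $\lambda_{\rm conn}>0$, since the bounds are otherwise vacuous.

## 4. What Does Reversing a Comparison Give?

The analysis needs just one symmetry of comparison data.

**Lemma 4.1 (Reversal).** *For every bounded or nonnegative function $h$,*
$$\mathbb E_P\big[(1-\omega_P(z))\,h(z)\big]=\mathbb E_P\big[(1-\omega_P(z))\,h(\bar z)\big].$$
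*In particular, $\mathbb E_P[(1-\omega_P)u]=0$ for every bounded $u$ with $u(\bar z)=-u(z)$.*

*Proof in Appendix A.*

The next two statements are Theorems 4.4 and 5.2 of Pukdee et al. (2026a). A reader interested only in the estimation bound can skip them.

**Theorem 4.2 (Representability).**

1. *If $P$ is conditionally independent, then $\omega_P=\sigma(\Delta_r)$ for $r=\log(p_+/p_-)$.*
2. *If $\omega_P=\sigma(\Delta_r)$ for a real-valued score $r$, then some conditionally independent $P'$ has $\omega_{P'}=\omega_P$ wherever $\omega_P$ is defined.*

In part 1, the score is $\pm\infty$ where exactly one of $p_+,p_-$ vanishes, and arbitrary where both do. It is real-valued when the two have the same support, as the original statement implicitly assumes.

**Theorem 4.3 (KL projection).** *There is a constant $C$, depending only on $P$, such that every real-valued score $r$ satisfies*
$$L(r)=C+Z\,\mathbb E_{\widetilde P}\Big[D_{\rm KL}\big(\operatorname{Bern}(\omega_P)\,\Vert\,\operatorname{Bern}(\sigma(\Delta_r))\big)\Big].$$

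*Proofs in Appendix A.*

## 5. Learning Score Functions by Resampling

Suppose a score $f$ is chosen after seeing one triplet $z$, and $g$ is an independent copy of $f$. On average, the population risk of $f$ equals the loss of $g$ at $z$. So $f$ overfits $z$ by at most $\mathbb E|\Delta_f(z)-\Delta_g(z)|$. A random sign collects exactly this quantity, by taking the larger margin when it is positive and the smaller margin when it is negative.

**Lemma 5.1 (Resampling the maximizer).** *Let $z\sim P$ and let $\xi$ be an independent uniform sign. If $\mathcal H$ is finite, then for every $a:\mathcal H\to\mathbb R$,*
$$\mathbb E\max_{r\in\mathcal H}\big[a(r)+L(r)-\ell(\Delta_r(z))\big]\le\mathbb E\max_{r\in\mathcal H}\big[a(r)+2\xi\Delta_r(z)\big].\tag{3}$$
*Consequently, whether or not $\mathcal H$ is finite,*
$$\mathbb E\sup_{r\in\mathcal H}\big[L(r)-\widehat L(r)\big]\le2\,\mathbb E\,\widehat{\mathfrak R}_S.\tag{4}$$

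*Proof in Appendix B.*

We state the main bound for an arbitrary triplet distribution and an arbitrary reference score, so that one argument covers all cases. For $\delta\in(0,1)$ and $r_0\in\mathcal H$, set
$$\Gamma=2\widehat{\mathfrak R}_S+12B\sqrt{\frac{\log(1/\delta)}n},\qquad
\epsilon(r_0)^2=\mathbb E_{\widetilde P}\big[(\sigma(\Delta_{r_0})-\omega_P)^2\big].$$

**Theorem 5.2 (Estimation error).** *Fix $r_0\in\mathcal H$. With probability at least $1-\delta$, every $\hat r\in\mathcal H$ with $\widehat L(\hat r)\le\widehat L(r_0)$ satisfies*
$$\mathbb E_{Q_{\rm pair}}\big[(\Delta_{\hat r}-\Delta_{r_0})^2\big]\le\frac8{\lambda_{\rm conn}}\left(\frac{\epsilon(r_0)^2}{c_B^2}+\frac{\Gamma}{Zc_B}\right).$$

*Proof in Appendix B.*

**Corollary 5.3 (Agnostic, realizable and accuracy bounds).** *Let $P$ be BT-consistent with respect to $r^*$, or more generally let (2) hold. Let $\hat r$ and $r_{\rm opt}$ minimize $\widehat L$ and $L$ over $\mathcal H$, and put $\epsilon_{\rm misspec}^2=\mathbb E_{\widetilde P}[(\sigma(\Delta_{r_{\rm opt}})-\sigma(\Delta_{r^*}))^2]$.*

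1. *With probability at least $1-\delta$,*
$$\mathbb E_{Q_{\rm pair}}\big[(\Delta_{\hat r}-\Delta_{r^*})^2\big]\le\frac{16}{\lambda_{\rm conn}}\left(\frac{\epsilon_{\rm misspec}^2}{c_B^2}+\frac\Gamma{Zc_B}\right)+2\,\mathbb E_{Q_{\rm pair}}\big[(\Delta_{r_{\rm opt}}-\Delta_{r^*})^2\big].$$

2. *If $r^*\in\mathcal H$, then with probability at least $1-\delta$ we have both*
$$\mathbb E_{Q_{\rm pair}}\big[(\Delta_{\hat r}-\Delta_{r^*})^2\big]\le\frac{8\Gamma}{Zc_B\lambda_{\rm conn}}$$
*and*
$$\operatorname{Acc}_Q(\hat r)\ge\sup_{k>0}\left[\Pr_{Q_{\rm pair}}\big(|\Delta_{r^*}|\ge k\big)-\frac{8\Gamma}{Zc_B\lambda_{\rm conn}k^2}\right].$$

*Proof in Appendix B.*

Pukdee et al. (2026a) use the same $c_B$ and express their bounds through
$$\operatorname{Comp}=\frac1{c_B}\left(\widehat{\mathfrak R}_S+M_B\sqrt{\frac{\log(2/\delta)}n}\right),\qquad M_B=\log(1+e^{2B}).$$
Since $2B\le M_B$, we have $\Gamma/c_B\le6\operatorname{Comp}$. Corollary 5.3 is therefore their Theorem C.1 with constant $96/Z$, and their Theorems 6.7 and 6.8 with constant $48/Z$. When $Z=1$, no coefficient in part 1 exceeds the corresponding one at the end of their proof.

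**Ties.** The original statements leave their constants unspecified, but the last display of the original proof contains no $1/Z$. The factor is lost in Step 4 of that proof, which treats $n$ draws from $P$ as $n$ draws from $\widetilde P$. It has to be there.

**Proposition 5.4 (The factor $1/Z$ is necessary).** *Fix $B=1$, $Z\in(0,1/2]$ and $\delta\in(0,1)$. Suppose that for every $n$ and every realizable BT-consistent problem with these parameters, with probability at least $1-\delta$ some empirical risk minimizer satisfies*
$$\mathbb E_{Q_{\rm pair}}[(\Delta_{\hat r}-\Delta_{r^*})^2]\le K\operatorname{Comp}/\lambda_{\rm conn}.$$
*Then $K\ge2c_B/Z$.*

*Proof in Appendix C.*

The factor does disappear if ties are discarded and $S$ consists of $n$ retained triplets. Conditioning $P$ on $y\ne y'$ preserves both $\widetilde P$ and (2), so Corollary 5.3 then applies with $Z=1$.

**Summary.** The two proofs compare as follows.

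| Task | Pukdee et al. (2026a) | This paper |
|---|---|---|
| Expected generalization gap | Symmetrization, then contraction (quoted) | Lemma 5.1 (proved) |
| High probability | Two-sided uniform convergence theorem (quoted) | One use of bounded differences |
| From risk to margin error | Cross-entropy decomposition, strong convexity, Cauchy–Schwarz, a quadratic inequality | A pointwise Taylor bound and Lemma 4.1 |
| From margin error to accuracy | Order lemma, intersection bound, Markov's inequality | A pointwise inequality |

## 6. Discussion

The margin–connectivity bound rests on three facts: the loss is Lipschitz, it is curved on bounded intervals, and margins change sign under reversal. The largest saving is in Lemma 5.1. Its proof is about as long as the Meir–Zhang proof of contraction alone, yet it starts from the generalization gap and keeps the classical constant 2. It uses only that $\ell$ is Lipschitz, so it applies to other pairwise losses as well.

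We have not improved the rate in $n$ or the exponential dependence on $B$. Whether resampling the maximizer gives an equally short proof of localized rates is a natural next question.

## Appendix A. Proofs for Reversal

**Proof of Lemma 4.1.** The weight
$$P(z)\big(1-\omega_P(z)\big)=\frac{P(z)P(\bar z)}{P(z)+P(\bar z)}\qquad(\text{with }0/0=0)$$
and the reference measure are both invariant under $z\mapsto\bar z$, which proves the identity. For $h=u$, it says that $\mathbb E_P[(1-\omega_P)u]$ equals its own negative. ∎

**Proof of Theorem 4.2.** For part 1, if $P(z)>0$, the factorization gives $P(\bar z)/P(z)=e^{-\Delta_r(z)}$, so $\omega_P(z)=\sigma(\Delta_r(z))$. Subtracting both sides from 1 gives the identity at $\bar z$.

For part 2, fix a positive probability density $\mu$ on the responses and let
$$p_\pm(y\mid x)\propto\mu(y)\,\sigma(\pm r(x,y)).$$
Both normalizing constants lie in $(0,1)$. Since $\sigma(t)/\sigma(-t)=e^t$, the score $\log(p_+/p_-)$ differs from $r$ by a function of $x$, and so has the same margins. Apply part 1 to $P'=P_X\,p_+\,p_-$. ∎

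**Proof of Theorem 4.3.** Split $\ell(\Delta_r)$ into $\omega_P\ell(\Delta_r)+(1-\omega_P)\ell(\Delta_r)$ and apply Lemma 4.1 to the second term. With $H$ the binary entropy,
$$L(r)=\mathbb E_P\big[\omega_P\ell(\Delta_r)+(1-\omega_P)\ell(-\Delta_r)\big]
=\mathbb E_P[H(\omega_P)]+\mathbb E_P\Big[D_{\rm KL}\big(\operatorname{Bern}(\omega_P)\Vert\operatorname{Bern}(\sigma(\Delta_r))\big)\Big].$$
The divergence is invariant under reversal and vanishes on ties, so (1) finishes the proof. ∎

## Appendix B. Proofs for Learning Score Functions

We use one published result.

**Bounded differences (McDiarmid, 1989).** *Let $\Phi$ be a measurable function of $n$ independent random variables, and suppose that changing any one of them changes $\Phi$ by at most $b$. Then $\Phi\le\mathbb E\Phi+b\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.*

**Proof of Lemma 5.1.** Let $f$ be the first maximizer on the left of (3) in a fixed ordering of $\mathcal H$. It is a random element of $\mathcal H$ determined by $z$. Let $g$ have the same law as $f$ and be independent of $z$. Then
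$$\mathbb E\,a(f)=\mathbb E\,a(g),\qquad \mathbb E\,L(f)=\mathbb E\,L(g)=\mathbb E\,\ell(\Delta_g(z)).$$
So the left side of (3) equals
$$\mathbb E\left[\frac{a(f)+a(g)}2+\ell(\Delta_g(z))-\ell(\Delta_f(z))\right].$$
Rename $f,g$ as $r_+,r_-$ so that $\Delta_{r_+}(z)\ge\Delta_{r_-}(z)$. Since $\ell$ is 1-Lipschitz, the bracket is at most
$$\tfrac12\big[a(r_+)+2\Delta_{r_+}(z)\big]+\tfrac12\big[a(r_-)-2\Delta_{r_-}(z)\big]\le\mathbb E_\xi\max_r\big[a(r)+2\xi\Delta_r(z)\big].$$
Taking expectations proves (3).

Now start from $\mathbb E\max_r\sum_i[L(r)-\ell(\Delta_r(z_i))]$. For $i=1,\dots,n$ in turn, replace the $i$th summand by $2\xi_i\Delta_r(z_i)$. No replacement decreases the expectation: condition on $(z_j,\xi_j)_{j\ne i}$ and apply (3), with $a(r)$ the sum of the other summands. Dividing by $n$ gives (4) for finite classes.

For general $\mathcal H$, exhaust the countable subclass by finite sets and use bounded convergence. The suprema over that subclass equal those over $\mathcal H$, because pointwise convergence of uniformly bounded scores implies convergence of their margins and risks. ∎

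**Proof of Theorem 5.2.**

**Step 1: Bound the excess risk.** Let $G=L-\widehat L$ and
$$\Phi(S)=\sup_{r\in\mathcal H}G(r)-G(r_0)-2\widehat{\mathfrak R}_S.$$
By (4) and $\mathbb E\,G(r_0)=0$, we have $\mathbb E\Phi\le0$. Replacing one triplet changes each margin at that position, and hence each loss, by at most $4B$. It therefore changes $\Phi$ by at most $(4B+4B+8B)/n=16B/n$. Since $16/\sqrt2<12$, bounded differences gives $\Phi\le12B\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$. Fix such a sample. If $\widehat L(\hat r)\le\widehat L(r_0)$, then
$$L(\hat r)-L(r_0)\le G(\hat r)-G(r_0)\le\Gamma.$$

**Step 2: Convert the excess risk to a margin error.** Put $u=\Delta_{\hat r}-\Delta_{r_0}$ and $v=\sigma(\Delta_{r_0})-\omega_P$. Both change sign under reversal and vanish on ties. Taylor's theorem on $[-2B,2B]$, followed by $vu\ge-\frac{c_B}4u^2-\frac{v^2}{c_B}$, gives pointwise
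$$\ell(\Delta_{\hat r})-\ell(\Delta_{r_0})\ \ge\ \big(v-(1-\omega_P)\big)u+\frac{c_B}2u^2\ \ge\ -(1-\omega_P)u+\frac{c_B}4u^2-\frac{v^2}{c_B}.$$
Take expectations under $P$. The first term on the right has mean zero by Lemma 4.1, so Step 1 and (1) yield
$$\Gamma\ \ge\ Z\left(\frac{c_B}4\,\mathbb E_{\widetilde P}[u^2]-\frac{\epsilon(r_0)^2}{c_B}\right).$$
Under $Q_{\rm pair}$ the two responses are i.i.d. given $x$. Hence, by the definition of $\lambda_{\rm conn}$,
$$\mathbb E_{Q_{\rm pair}}[u^2]=2\,\mathbb E_Q\big[\operatorname{Var}_Q(\hat r-r_0\mid x)\big]\le\frac{2\,\mathbb E_{\widetilde P}[u^2]}{\lambda_{\rm conn}}\le\frac8{\lambda_{\rm conn}}\left(\frac{\epsilon(r_0)^2}{c_B^2}+\frac\Gamma{Zc_B}\right).\qquad∎$$

**Proof of Corollary 5.3.** For part 1, apply Theorem 5.2 with $r_0=r_{\rm opt}$, for which $\epsilon(r_0)=\epsilon_{\rm misspec}$ by (2). Then use
$$(\Delta_{\hat r}-\Delta_{r^*})^2\le2(\Delta_{\hat r}-\Delta_{r_{\rm opt}})^2+2(\Delta_{r_{\rm opt}}-\Delta_{r^*})^2.$$

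For part 2, take $r_0=r^*$, for which $\epsilon(r_0)=0$. This gives the estimation bound. If the signs of $\Delta_{\hat r}$ and $\Delta_{r^*}$ differ, then $|\Delta_{\hat r}-\Delta_{r^*}|\ge|\Delta_{r^*}|$. So for every $k>0$,
$$\mathbf 1\{\operatorname{sign}\Delta_{\hat r}=\operatorname{sign}\Delta_{r^*}\}\ \ge\ \mathbf 1\{|\Delta_{r^*}|\ge k\}-\frac{(\Delta_{\hat r}-\Delta_{r^*})^2}{k^2}.$$
Averaging over $Q_{\rm pair}$ gives the accuracy bound on the same event, for all $k$ at once. ∎

## Appendix C. Proof for Ties

**Proof of Proposition 5.4.** Take $n^3$ equally likely contexts, responses $\{0,1\}$ and a uniform $Q$. Let $r^*=0$ and $p_+=p_-=\operatorname{Bern}(\eta)$, where $2\eta(1-\eta)=Z$. Let $\mathcal H$ consist of the scores $r_s(x,y)=s_xy$, where $s$ is either the zero vector or a vector of signs. This problem is realizable and BT-consistent, with $B=1$.

For two scores $r_s,r_t$, the numerator in Definition 3.4 is $\mathbb E_x(s_x-t_x)^2$ and the denominator is a quarter of that. Thus $\lambda_{\rm conn}=4$.

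Let $m\sim\operatorname{Bin}(n,Z)$ count the sampled triplets that are not ties. Then $\widehat{\mathfrak R}_S\le m/n$. Fix $\gamma>0$. With probability tending to one as $n\to\infty$, the sampled contexts are distinct and $1\le m\le(Z+\gamma)n$.

On this event, some sign vector gives margin 1 to all $m$ of these triplets, and so has smaller empirical risk than $r^*$. Every empirical risk minimizer is therefore a sign vector, and its error is $\Pr_{Q_{\rm pair}}(y\ne y')=1/2$. For large $n$ this event intersects the event in the hypothesis, so
$$\frac12\le\frac K{4c_B}\left(Z+\gamma+M_B\sqrt{\frac{\log(2/\delta)}n}\right).$$
Letting $n\to\infty$ and then $\gamma\to0$ gives $K\ge2c_B/Z$. ∎
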